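\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title{Exponential Strong Converse Bounds\\ for Visible Compression of Mixed States}
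\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove exponential strong converse bounds for the visible compression of a finite-dimensional memoryless source $\rho^{AR}$. We begin with sources for which the joint state of $A$ and the purifying system is two-extendible on $A$. These include all partially-exchangeable states, whose known visible converse was limited to errors below $\frac{1}{3\sqrt2}$. We show that $nS(A)-O(\sqrt n)$ qubits are necessary for every error below $1$, and that the fidelity decays with an explicit exponent at every rate below the optimal rate $S(A)$.

We then treat arbitrary sources. If the encoder and decoder share unlimited randomness, we prove that the exponential strong converse holds at the optimal rate of that model. Without shared randomness the optimal rate is the regularized entanglement of purification $E_p^\infty$. Here we prove exponential decay of the fidelity at all rates below $\frac12E_p^\infty+\frac14I(A:R)$, and below $\frac12E_p^\infty+\frac12I(A:R)$ for ensembles. The unassisted strong converse at $E_p^\infty$ itself follows whenever shared randomness does not lower the optimal rate. For general sources it remains open.
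\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Schumacher showed that a source of pure states can be compressed to its von Neumann entropy \cite{Schumacher}. For mixed states the optimal rate depends on what the encoder knows. A blind encoder receives only the system to be compressed, and the rate is given by the Koashi-Imoto decomposition \cite{KI,KW}. A visible encoder also knows the label of the state or, for a quantum reference, holds a purification of the source. The rate is then the regularized entanglement of purification $E_p^\infty$ \cite{Horodecki,THLD,Hayashi,QRST}, and the entanglement of purification is now known to be non-additive \cite{KG,KN}. Shared randomness can lower the visible rate. For commuting ensembles it brings the rate down to the Holevo quantity \cite{DVC,Winter02}. For general ensembles, Polloreno recently gave a regularized rate formula with a weak converse \cite{Polloreno}.

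A weak converse constrains only codes whose error tends to zero. A strong converse says that the fidelity tends to zero at every rate below the optimal one, and it is called exponential if the decay is exponential in the block length. Baghali Khanian \cite{ZBK} studied this question for mixed states and obtained three results. For partially-exchangeable states, both blind and visible codes need $nS(A)-O(\sqrt n)$ qubits as long as the error is below $\frac1{3\sqrt2}$. For visible compression of general ensembles, the fidelity decays exponentially below $\lim_{\alpha\to1^+}E_{\alpha,p}^\infty$, where $E_{\alpha,p}^\infty$ is the regularized R\'enyi entanglement of purification; whether this limit equals $E_p^\infty$ was left open. For blind compression, a strong converse holds with super-unital decoders.

Kuroiwa has since proved the exponential strong converse for blind compression with arbitrary decoders \cite{Kuroiwa1}. Kuroiwa also proved a strong converse for the visible redistribution of ensembles of pure multipartite states \cite{Kuroiwa2}, a task in which the purification is prescribed. In visible compression of mixed states the code may choose the purification, and we know of no strong converse for this task beyond \cite{ZBK} that reaches the regularized rates.

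We obtain the following results, all for finite-dimensional memoryless sources.
\begin{enumerate}
\item For extendible sources (Definition~\ref{def:ext}), which include the partially-exchangeable states, we remove the restriction on the error. Every unassisted code of rate $Q<S(A)$ has fidelity $\Fb$ with
\[
\Fb^2\le 2^{-n(S(A)-Q)^2/(4K_A)},
\]
where $K_A$ is an explicit function of $|A|$ (Theorem~\ref{thm:ext}).
\item For every source, visible compression with unlimited shared randomness satisfies the exponential strong converse at its optimal rate (Theorem~\ref{thm:sr}).
\item For every source, the fidelity of unassisted visible codes decays exponentially at rates below $\frac12E_p^\infty+\frac14I(A:R)$. For ensembles the threshold is at least halfway from the Holevo quantity to $E_p^\infty$. The same lower bounds hold for $\lim_{\alpha\to1^+}E_{\alpha,p}^\infty$ (Theorem~\ref{thm:un}).
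\end{enumerate}
The limit in question therefore always lies between $\frac12E_p^\infty$ and $E_p^\infty$. We show that it equals $E_p^\infty$ under the conditions of Corollary~\ref{cor:full}, but we do not prove this for all sources.

Our methods build on recent work on other tasks. Strong converses for the regularized classical and quantum capacities were proved in \cite{CT,BT}. For the first result we follow the strategy of Cheng and Tomamichel \cite{CT}: tilt the state, bound the violation of a local constraint, and telescope as in \cite{LS}. The other two results follow the pattern of the strong converse for the entanglement cost \cite{EC1,EC2,EC3}. There, the cost of a correlated state is bounded by the cost of its single-copy marginal, and this bound is turned into a test; a separating hyperplane is used for that purpose in \cite{EC1}. The functionals needed for compression contain a negative entropy term and are not entanglement measures, so we prove the corresponding inequality in full.

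Section~\ref{sec:model} defines the task, and Section~\ref{sec:ext} treats extendible sources. Section~\ref{sec:marg} contains the entropy inequality for correlated copies. It is applied with shared randomness in Section~\ref{sec:sr} and without it in Section~\ref{sec:un}. Section~\ref{sec:disc} discusses what remains open, and two auxiliary lemmas are proved in the Appendix.

\medskip
\textbf{Notation and Definitions.}
All systems have finite dimension, and $\log$ is to base $2$. A superscript denotes a marginal, also for vectors. We use the fidelity $F(\sigma,\omega)=\norm{\sqrt\sigma\sqrt\omega}_1$ and the Bures distance $B(\sigma,\omega)=\sqrt{2-2F(\sigma,\omega)}$. By Uhlmann's theorem, $B$ is the least Euclidean distance between purifications. We write $S$, $S_\alpha$ and $D$ for the von Neumann entropy, the R\'enyi entropy and the relative entropy.

For $1<\alpha<\infty$ put $s=\frac{\alpha-1}{\alpha}$. For states with $\supp\sigma\subseteq\supp\omega$ and a nonzero projector $\Pi$ we have the standard relations
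\begin{align}
S(\sigma)+\tfrac1sD(\sigma\|\omega)&\ge S_\alpha(\omega),\quad\text{with equality for }\sigma=\omega^\alpha/\Tr\omega^\alpha,\label{eq:var}\\
\Tr\Pi\omega&\le2^{-s(S_\alpha(\omega)-\log\rank\Pi)},\label{eq:holder}\\
B(\sigma,\omega)^2&\le(\ln2)\,D(\sigma\|\omega)\le\ln\Tr\sigma\omega^{-1}\sigma.\label{eq:bures}
\end{align}
The two sides of Eq.~\eqref{eq:var} differ by $\frac1{\alpha-1}D(\sigma\|\omega^\alpha/\Tr\omega^\alpha)$. Eq.~\eqref{eq:holder} is H\"older's inequality. Eq.~\eqref{eq:bures} follows from $-2\log F\le D\le\log\Tr\sigma^2\omega^{-1}$.

A \emph{splitting} of a state $\tau^{A^nR^n}$ is a unit vector $\varphi$ on $A^nA'R^nR'$ with $\varphi^{A^nR^n}=\tau$, where $A'$ and $R'$ are arbitrary. The \emph{Schmidt rank} always refers to the cut $A^nA':R^nR'$. The entanglement of purification \cite{THLD} and its R\'enyi version \cite{ZBK} are the infima over splittings
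\[
E_p(\tau)=\inf_\varphi S(A^nA')_\varphi,\qquad E_{\alpha,p}(\tau)=\inf_\varphi S_\alpha(A^nA')_\varphi .
\]
Their regularizations are $E_p^\infty(\rho)=\lim_n\frac1nE_p(\rho^{\ox n})$ and $E_{\alpha,p}^\infty(\rho)=\lim_n\frac1nE_{\alpha,p}(\rho^{\ox n})$. We put $d=|A||R|$. The infimum defining $E_p(\tau)$ is attained with $|A'|\le d^{2n}$ \cite{THLD}.

For an operator $Y$ on $A^nR^n$, let
\[
\pi(Y)=\inf\Big\{\sum_j\norm{a_j}_\infty\norm{b_j}_\infty:\ Y=\sum_ja_j^{A^n}\ox b_j^{R^n}\Big\}.
\]
This norm dominates the operator norm, satisfies $\pi(\1)=1$, and is submultiplicative under products and tensor products.

\section{Compression model}\label{sec:model}

The source is a state $\rho^{AR}$ with a purification $\psi^{ARC}$. An \emph{unassisted visible code} of length $n$ consists of an encoding channel $A^nC^n\to M$ and a decoding channel $M\to A^n$. Applied to $\psi^{\ox n}$, it produces a state $\xi^{A^nR^n}$. Its rate, fidelity and error are
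\[
\tfrac1n\log|M|,\qquad \Fb=F(\rho^{\ox n},\xi),\qquad \epsilon=\sqrt{1-\Fb^2}.
\]
In a code \emph{with shared randomness}, both channels depend on a seed $u$ that is independent of the source. The seed has a finite but unrestricted range, and the output is $\xi=\sum_up_u\xi_u$. In either model the optimal rate is the infimum of the rates at which $\Fb\to1$ is possible. The optimal unassisted rate is $E_p^\infty(\rho)$ \cite{Hayashi,QRST}.

An encoder holding $A^nC^n$ can simulate one with any other side information. Our converse bounds therefore also cover blind codes. An \emph{ensemble} is a source $\rho^{AR}=\sum_xp(x)\rho_x^A\ox\proj x^R$, and $I(A:R)$ is then its Holevo quantity. For ensembles our model is equivalent to giving the encoder $x^n$. Indeed, dephasing $R^n$ cannot decrease $\Fb$, and an encoder who knows $x^n$ can prepare the conditional state of $A^nC^n$.

Dilate the two channels of a code, and call the environments of the decoder and encoder $A'$ and $R'$, respectively. This gives the only two properties of codes that the converse proofs use:
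\begin{equation}\label{eq:code}
\text{each $\xi_u$ has a splitting of Schmidt rank at most $|M|$,}\qquad \xi_u^{R^n}=(\rho^R)^{\ox n}.
\end{equation}

\section{Compression of extendible sources}\label{sec:ext}

We first bound the R\'enyi entanglement of purification of extendible sources, uniformly in the number of copies. The strong converse is a direct consequence.

\subsection{R\'enyi entanglement of purification of extendible sources}

\begin{definition}\label{def:ext}
A source $\rho^{AR}$ with purification $\psi^{ARC}$ is extendible if $\psi^{AC}$ has an extension $\sigma^{A\tilde AC}$, with $\tilde A\cong A$, that is invariant under exchanging $A$ and $\tilde A$.
\end{definition}

A source is partially exchangeable in the sense of \cite{ZBK} if an isometry splits $R$ into $\tilde A$ and a remainder, in such a way that the global pure state is invariant under the exchange. Tracing out the remainder shows that such a source is extendible. We put
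\[
\ell=\log|A|+4,\qquad K_A=\ell\,\big(\ell+\sqrt{2|A|+2}\,\big).
\]

\begin{proposition}\label{prop:renyi}
Let $\rho^{AR}$ be extendible. For every $n$ and $1<\alpha<\infty$,
\[
S(A)_\rho-K_A\frac{\alpha-1}\alpha\ \le\ \frac1nE_{\alpha,p}(\rho^{\ox n})\ \le\ \frac1nE_p(\rho^{\ox n})\ \le\ S(A)_\rho .
\]
In particular, $\lim_{\alpha\to1^+}E_{\alpha,p}^\infty(\rho)=E_p^\infty(\rho)=S(A)_\rho$.
\end{proposition}

\begin{proof}
The last two inequalities follow from $S_\alpha\le S$ and from taking $A'$ trivial. We prove the first.

The canonical purification $(\sqrt\sigma\ox\1)\sum_i\ket i\ket i$ of $\sigma^{A\tilde AC}$ lives on $A\tilde AC$ and a copy $J$ of these three systems. It is fixed by $U=\mathrm{SWAP}_{A\tilde A}\ox U_J$, where $U_J$ is the corresponding swap inside $J$. This vector also purifies $\psi^{AC}$, and $E_{\alpha,p}$ is invariant under local isometries. We may thus assume that $R=\tilde AJ$ and that $U$ acts as the identity on $\supp\rho$. The operator $U$ is a Hermitian unitary. Expanding $\mathrm{SWAP}=|A|^{-1}\sum_PP\ox P^\dagger$ in the $|A|^2$ Weyl unitaries gives $\pi(U)\le|A|$.

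Take any splitting of $\rho^{\ox n}$, with Schmidt decomposition $\sum_k\sqrt{\omega_k}\ket k\ket k$, $\omega_k>0$, and with marginal $\omega$ on $A^nA'$. It is fixed by $U_i$, the operator $U$ on the $i$-th copy. Let $\nu=\omega^\alpha/\Tr\omega^\alpha$ and define
\[
\varphi(z)=\sum_k\nu_k^{1/2+z}\ket k\ket k,\qquad \varphi=\varphi(0).
\]
The given splitting is proportional to $\varphi(-s/2)$.

We show that $U_i$ nearly fixes $\varphi$. The function $f(z)=\bra{\varphi(\bar z)}U_i\ket{\varphi(-z)}$ is entire. Since $U_i$ is Hermitian and fixes $\varphi(-s/2)$, we have $f(s/2)=f(-s/2)=1$. For a product operator, compressed to the Schmidt supports, H\"older's inequality gives
\[
|\bra{\varphi(\bar z)}a\ox b\ket{\varphi(-z)}|=|\Tr\nu^{1/2+z}a\,\nu^{1/2-z}b^T|\le\norm a_\infty\norm b_\infty\qquad(|\operatorname{Re}z|\le\tfrac12).
\]
Hence $|f-1|\le|A|+1$ on the disc $|z|\le\frac12$. Dividing $f-1$ by the Blaschke factors of its zeros $\pm s/2$ and using the maximum principle, we get $|f(0)-1|\le(|A|+1)s^2$. Therefore
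\begin{equation}\label{eq:local}
\norm{U_i\varphi-\varphi}=\sqrt{2-2f(0)}\le s\sqrt{2|A|+2}.
\end{equation}

Now apply $U_1,\dots,U_n$ to $\varphi$ in turn. These unitaries commute, so Eq.~\eqref{eq:local} bounds the displacement in each step. Step $i$ leaves the marginal on $A_{\ne i}A'$ unchanged. It therefore changes $S(A^nA')$ by the same amount as $S(A_i|A_{\ne i}A')$, which is at most $2\ell s\sqrt{2|A|+2}$ by Lemma~\ref{lem:lip}. After $n$ steps, $A^n$ and $\tilde A^n$ have been exchanged. Thus
\begin{align*}
2S(\nu)&\ge S(A^nA')_\varphi+S(\tilde A^nA')_\varphi-2n\ell s\sqrt{2|A|+2}\\
&\ge S(A^n)_\varphi+S(\tilde A^n)_\varphi-2n\ell s\sqrt{2|A|+2},
\end{align*}
where the second line is weak monotonicity of the entropy.

The marginals of $\varphi$ and of the given splitting have relative entropy $D(\nu\|\omega)$ on either side of the Schmidt cut. By data processing, $D(\nu\|\omega)\ge D(\varphi^X\|(\rho^A)^{\ox n})$ for both $X=A^n$ and $X=\tilde A^n$. Using Eq.~\eqref{eq:var} first with equality and then as an inequality, we obtain
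\begin{align*}
S_\alpha(\omega)&=S(\nu)+\tfrac1sD(\nu\|\omega)\\
&\ge\frac12\sum_{X=A^n,\tilde A^n}\Big[S(X)_\varphi+\tfrac1sD\big(\varphi^X\|(\rho^A)^{\ox n}\big)\Big]-n\ell s\sqrt{2|A|+2}\\
&\ge nS_\alpha(A)_\rho-n\ell s\sqrt{2|A|+2}.
\end{align*}
Finally, let $x$ be the Bures distance between $\rho^A$ and $(\rho^A)^\alpha/\Tr(\rho^A)^\alpha$. Eqs.~\eqref{eq:var} and \eqref{eq:bures} and Lemma~\ref{lem:lip} give
\[
S_\alpha(A)_\rho\ge S(A)_\rho-2\ell x+x^2/s\ge S(A)_\rho-\ell^2s.\qedhere
\]
\end{proof}

\subsection{Exponential strong converse for extendible sources}

Schumacher compression achieves the rate $S(A)_\rho$ even for a blind encoder. The next theorem shows that no fixed error below $1$ allows a smaller rate.

\begin{theorem}\label{thm:ext}
Let $\rho^{AR}$ be extendible, for example partially exchangeable. Every unassisted blind or visible code of length $n$ and rate $Q<S(A)_\rho$ satisfies
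\[
\Fb^2\le2^{-n(S(A)_\rho-Q)^2/(4K_A)}.
\]
Consequently, every unassisted code with error $\epsilon<1$ satisfies
\[
\log|M|\ge nS(A)_\rho-2\sqrt{K_A\,n\log\frac1{1-\epsilon^2}}.
\]
\end{theorem}

\begin{proof}
Let $\chi$ be the splitting in Eq.~\eqref{eq:code}, and let $\Pi$ project onto the support of $\chi^{A^nA'}$. By Uhlmann's theorem, after enlarging $R'$ if necessary, some splitting of $\rho^{\ox n}$ has overlap $\Fb$ with $\chi$. If $\omega$ is its marginal on $A^nA'$, then Eq.~\eqref{eq:holder} gives
\[
\Fb^2\le\Tr\Pi\omega\le2^{-s(E_{\alpha,p}(\rho^{\ox n})-nQ)}.
\]
This is the R\'enyi bound of \cite{ZBK}, written for a general reference. By Proposition~\ref{prop:renyi}, the right side is at most $2^{-ns(S(A)_\rho-Q-K_As)}$. Choose $s=(S(A)_\rho-Q)/(2K_A)$, which lies in $(0,1)$. The second bound is a rearrangement of the first, and is trivial for $Q\ge S(A)_\rho$.
\end{proof}

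\section{An entropy inequality for correlated copies}\label{sec:marg}

From now on the source is arbitrary. In this section we bound an entropy difference of any vector on $A^nA'R^nR'$ by the expectation of a sum of single-copy observables.

\begin{definition}\label{def:G}
Let $T\in\{A,R,AR\}$. A decomposition of a state $\tau^{A^nR^n}$ is a finite family $\{p_w,\varphi_w\}$ of probabilities and unit vectors on $A^nA'R^nR'$ with $\sum_wp_w\varphi_w^{A^nR^n}=\tau$. Taking the infimum over decompositions, define
\[
G_T(\tau)=\inf\sum_wp_w\big[S(A^nA')_{\varphi_w}-S(T^n)_{\varphi_w}\big],
\]
and set
\[
G_T^\infty(\rho)=\lim_{n\to\infty}\tfrac1nG_T(\rho^{\ox n}),\qquad E_T(\rho)=S(T)_\rho+G_T^\infty(\rho).
\]
\end{definition}

Mixtures, tensor products and permutations of decompositions are again decompositions. So $G_T$ is convex, subadditive and invariant under permutations of the copies. Also $|G_T(\tau)|\le n\log d$. Hence the limit exists and equals the infimum over $n$.

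If a classical register $W$ holds the index $w$, then $E_T$ is the regularized minimum of $S(AA'|W)+I(W:T)$. Decompositions with one element give $E_T\le E_p^\infty$. Chen and Winter proved that $E_p^\infty(\tau)-S(\tau)$ is convex in $\tau$ \cite{CW}. Applied to a decomposition of $\rho^{\ox n}$, this gives $G_{AR}(\rho^{\ox n})\ge n(E_p^\infty(\rho)-S(\rho))$, and therefore
\begin{equation}\label{eq:CW}
E_{AR}(\rho)=E_p^\infty(\rho).
\end{equation}

\begin{lemma}\label{lem:cont}
There is a constant $c_d$, depending only on $d$, such that all states $\tau,\tau'$ on $A^nR^n$ satisfy
\[
|G_T(\tau)-G_T(\tau')|\le c_d\,n\,B(\tau,\tau').
\]
\end{lemma}

\begin{proof}
Take a decomposition of $\tau$. Replacing each vector by an optimal splitting of its $A^nR^n$ marginal, we may assume $|A'|\le d^{2n}$. The vector $\sum_w\sqrt{p_w}\,\varphi_w\ox\ket w^{W}\ket w^{W'}$ purifies $\tau$. After enlarging $R'$, there is a purification of $\tau'$ on the same systems at distance $B(\tau,\tau')$. Measure $WW'$ in both vectors. The first yields the given decomposition, and the second yields a decomposition of $\tau'$. The resulting classical-quantum states are within Bures distance $B(\tau,\tau')$. Apply Lemma~\ref{lem:lip} to $S(A^nA'|WW')$ and $S(T^n|WW')$, take the infimum, and exchange $\tau$ and $\tau'$.
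\end{proof}

We write $\bar\tau=\frac1n\sum_i\tau^{A_iR_i}$ for the average single-copy marginal. The following is the counterpart for $G_T$ of the inequality for the entanglement cost in \cite{EC1,EC2,EC3}.

\begin{proposition}\label{prop:marg}
If $\tau$ is a state on $A^nR^n$ with $\bar\tau=\rho$, then $G_T(\tau)\ge nG_T^\infty(\rho)$.
\end{proposition}

\begin{proof}
We insert copies of $\tau$ at a small density $\theta$ among copies of $\rho$. We then cancel the resulting correlations to first order in $\theta$, at no cost in rate. If $\tau$ violated the inequality, this would improve on $G_T^\infty(\rho)$.

Put $g=G_T^\infty(\rho)$ and assume $n\ge2$, the case $n=1$ being clear. Let $\Sym$ denote the average over permutations of the copies. Since $G_T(\Sym\tau)\le G_T(\tau)$, we may assume that $\tau$ is permutation invariant. Each of its single-copy marginals is then $\rho$, so $\tau$ is supported on $V^{\ox n}$ with $V=\supp\rho$. For small $\theta>0$ and large $N$, let
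\[
m=\lfloor\theta N\rfloor,\qquad \rho_N=\rho^{\ox N},\qquad \Omega=\Sym\big(\tau^{\ox m}\ox\rho^{\ox(N-nm)}\big).
\]
Constants in $O(\cdot)$ may depend on $\tau$, but not on $N$ or $\theta$. Convexity and subadditivity give, as $N\to\infty$,
\begin{equation}\label{eq:cost1}
G_T(\Omega)\le N\big[g+\theta\,(G_T(\tau)-ng)\big]+o(N).
\end{equation}

\emph{Step 1: expansion of $\Omega$.} Give the operators on $V^{\ox N}$ the inner product $\Tr X^\dagger\rho_N^{-1}X'$, with norm $\norm\cdot_\rho$. For one copy, $\rho$ is a unit vector whose orthogonal complement consists of the traceless operators. Choose an orthonormal basis $e_0=\rho,e_1,e_2,\dots$. The products $e_v=e_{v_1}\ox\cdots\ox e_{v_N}$ are orthonormal. The degree $|v|$ is the number of nonzero indices, and $\Omega_k$ denotes the part of $\Omega$ of degree $k$. This is the Hoeffding decomposition of $\Omega$.

Write $\tau=\sum_vc_ve_v$ and $f(x)=\sum_v|c_v|x^{|v|}$. The polynomial $f$ has constant term $1$. It has no linear term, because all single-copy marginals equal $\rho$. Hence there is $b>0$ with $f(x)\le e^{bx^2}$ for all $x\ge0$. Taking $x^2=k/(2mb)$ shows that the coefficient of $x^k$ in $f(x)^m$ is at most $(2emb/k)^{k/2}$.

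The permutation orbit of a word $v$ of length $N$ and degree $k$ has at least $\binom Nk\ge(N/k)^k$ elements. So $\norm{\Sym e_v}_\rho\le(k/N)^{k/2}$, and the triangle inequality gives $\norm{\Omega_k}_\rho\le(2eb\theta)^{k/2}$. Since $\Omega_0=\rho_N$ and $\Omega_1=0$, we conclude that
\begin{equation}\label{eq:expand}
\norm{\Omega_2}_\rho=O(\theta),\qquad\norm{\Omega-\rho_N-\Omega_2}_\rho=O(\theta^{3/2}).
\end{equation}
Explicitly,
\[
\Omega_2=\frac{2m}{N(N-1)}\sum_{i<j}\Gamma_{ij}\ox\rho^{\ox(N-2)},\qquad\Gamma=\binom n2\big(\tau^{A_1R_1A_2R_2}-\rho\ox\rho\big).
\]
The operator $\Gamma$ is Hermitian and is a sum of tensor products of two traceless operators.

\emph{Step 2: a state with the opposite correlations.} Define an operator on $A^NR^N$ by
\[
Y=\1-\frac m{N(N-1)}\sum_{i<j}\big(\Gamma\,(\rho^{-1}\ox\rho^{-1})\big)_{ij},
\]
with inverses taken on the support. For small $\theta$ we have $\pi(Y)\le1+O(m)\le N$. On $V^{\ox N}$ the operator $Y$ equals $\1-\frac12\Omega_2\rho_N^{-1}$. Hence
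\[
Y\rho_NY^\dagger=\rho_N-\Omega_2+\tfrac14\Xi,\qquad\Xi=\Omega_2\rho_N^{-1}\Omega_2,
\]
and the trace of this operator is $Z=1+\frac14\norm{\Omega_2}_\rho^2=1+O(\theta^2)$.

Expand $\norm\Xi_\rho^2=\Tr\Omega_2\rho_N^{-1}\Omega_2\rho_N^{-1}\Omega_2\rho_N^{-1}\Omega_2$ as a sum over four pairs of copies. Each term is $O(\theta^4/N^4)$. If some copy occurs in exactly one of the four pairs, it contributes the trace of a traceless operator, and the term vanishes. The remaining terms involve at most four distinct copies, so there are $O(N^4)$ of them. Thus $\norm\Xi_\rho=O(\theta^2)$.

Let $\Omega'=Y\rho_NY^\dagger/Z$. Together with Eq.~\eqref{eq:expand}, these estimates give $\norm{\frac12(\Omega+\Omega')-\rho_N}_\rho=O(\theta^{3/2})$. Every state $\sigma$ on $V^{\ox N}$ satisfies $\Tr\sigma\rho_N^{-1}\sigma=1+\norm{\sigma-\rho_N}_\rho^2$. So Eq.~\eqref{eq:bures} yields
\begin{equation}\label{eq:close}
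B\big(\tfrac12(\Omega+\Omega'),\rho_N\big)=O(\theta^{3/2}).
\end{equation}

\emph{Step 3: the cost of $\Omega'$.} Fix $\delta>0$. Choose a block length $k$, a decomposition $\{p_w,\varphi_w\}$ of $\rho^{\ox k}$, and then a small $s>0$, such that
\[
\sum_wp_w\,\gamma(w)\le k(g+\delta),\qquad\text{where}\quad \gamma(w)=S_{1/(1+s)}(A^kA')_{\varphi_w}-S_{1/(1-s)}(T^k)_{\varphi_w}.
\]
Let $N$ be a multiple of $k$, and let $\{p_{\mathbf w},\varphi_{\mathbf w}\}$ be the product decomposition of $\rho_N$. Put $y_{\mathbf w}=\norm{Y\varphi_{\mathbf w}}$. The vectors $Y\varphi_{\mathbf w}/y_{\mathbf w}$ with $y_{\mathbf w}>0$, taken with probabilities $q_{\mathbf w}=p_{\mathbf w}y_{\mathbf w}^2/Z$, form a decomposition of $\Omega'$. By Lemma~\ref{lem:filter},
\[
G_T(\Omega')\le\sum_{\mathbf w}q_{\mathbf w}\Big[\sum_{i=1}^{N/k}\gamma(w_i)+\frac4s\log\frac N{y_{\mathbf w}}\Big].
\]
Since $y^2\log(1/y)\le1$ and $Z\ge1$, the second term contributes at most $\frac4s(\log N+1)$. Under $p$, Hoeffding's inequality shows that $\sum_i\gamma(w_i)>N(g+2\delta)$ has probability exponentially small in $N$. The same holds under $q$, because $q_{\mathbf w}\le N^2p_{\mathbf w}$. As $\gamma$ is bounded, we obtain
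\begin{equation}\label{eq:cost2}
G_T(\Omega')\le N(g+2\delta)+o(N).
\end{equation}

\emph{Step 4: conclusion.} Convexity, Lemma~\ref{lem:cont} and Eq.~\eqref{eq:close} give
\[
Ng\le G_T(\rho_N)\le\tfrac12G_T(\Omega)+\tfrac12G_T(\Omega')+O(\theta^{3/2})N.
\]
Insert Eqs.~\eqref{eq:cost1} and \eqref{eq:cost2}, divide by $N$, and let $N\to\infty$ along multiples of $k$. The constant in $O(\theta^{3/2})$ does not depend on $\delta$, so we may then let $\delta\to0$. This leaves
\[
0\le\theta\,(G_T(\tau)-ng)+O(\theta^{3/2}).
\]
Dividing by $\theta$ and letting $\theta\to0$ proves the claim.
\end{proof}

For a Hermitian operator $h$ on $AR$ we write $h^{(n)}=\sum_ih_i$, where $h_i$ acts on the $i$-th copy.

\begin{proposition}\label{prop:affine}
For every source $\rho$, every $T\in\{A,R,AR\}$ and every $\eta>0$, there is a Hermitian $h$ on $AR$ with $\Tr\rho h=0$ such that
\[
S(A^nA')_\varphi-S(T^n)_\varphi+\bra\varphi h^{(n)}\ket\varphi\ge n\big(E_T(\rho)-S(T)_\rho-\eta\big)
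\]
for all $n$ and all unit vectors $\varphi$ on $A^nA'R^nR'$.
\end{proposition}

\begin{proof}
We first extend Proposition~\ref{prop:marg} to states whose average marginal is close to $\rho$. Let $\Pi$ project onto $\supp\rho$, and let $\mu$ be the least nonzero eigenvalue of $\rho$. Suppose that $\norm{\bar\tau-\rho}_1\le\delta$ with $0<\delta<\mu$, and put $t=\delta/\mu$. The channel $\Lambda_0(X)=\Pi X\Pi+\Tr[(\1-\Pi)X]\,\rho$ fixes $\rho$, so $\norm{\Lambda_0(\bar\tau)-\rho}_\infty\le\delta$. Hence
\[
\zeta=\rho+\frac{1-t}t\big(\rho-\Lambda_0(\bar\tau)\big)
\]
is a state. The channel $\Lambda(X)=(1-t)\Lambda_0(X)+t(\Tr X)\zeta$ maps $\bar\tau$ to $\rho$.

Take a decomposition of $\tau$ with index register $W$. Apply a dilation of $\Lambda$ to the copies one at a time, adding the environments to $R'$. The result is a decomposition of $\Lambda^{\ox n}(\tau)$, whose average marginal is $\rho$. Put $r_i=\Tr(\1-\Pi)\tau^{A_iR_i}$, so that $\sum_ir_i\le n\delta/2$. Since $\sqrt{1-t}\,\Pi$ is a Kraus operator of $\Lambda$, the states of $WA^nA'R^n$ before and after step $i$ have fidelity at least $\sqrt{1-t}\,(1-r_i)$. Their Bures distance is therefore at most $\sqrt{2t+2r_i}$.

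In step $i$, the entropies $S(A^nA'|W)$ and $S(T^n|W)$ change by the same amounts as $S(A_i|A_{\ne i}A'W)$ and $S(T_i|T_{\ne i}W)$. Lemma~\ref{lem:lip}, concavity of the square root and Proposition~\ref{prop:marg} now give
\begin{equation}\label{eq:lsc}
\tfrac1nG_T(\tau)\ge G_T^\infty(\rho)-4(\log d+4)\sqrt{2\delta/\mu+\delta}.
\end{equation}

Let $\mathcal K$ be the set of pairs $(\bar\tau,y)$ with $y\ge G_T(\tau)/n$, where $n$ and $\tau$ are arbitrary. It is convex: given $\tau$ on $n$ copies and $\tau'$ on $n'$ copies, mix $\tau^{\ox n'}$ and $\tau'^{\ox n}$. By Eq.~\eqref{eq:lsc}, the point $(\rho,G_T^\infty(\rho)-\eta)$ lies outside the closure of $\mathcal K$. So there are a Hermitian $h_0$ and a real $c$ with
\[
\Tr h_0\sigma+cy>\Tr h_0\rho+c\,(G_T^\infty(\rho)-\eta)\qquad\text{for all }(\sigma,y)\in\mathcal K.
\]
Taking $\sigma=\rho$ and $y$ large shows that $c>0$. Set $h=(h_0-(\Tr h_0\rho)\1)/c$. For a unit vector $\varphi$ with marginal $\tau$ on $A^nR^n$, the pair $\big(\bar\tau,\frac1n[S(A^nA')_\varphi-S(T^n)_\varphi]\big)$ belongs to $\mathcal K$, and the claim follows.
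\end{proof}

\section{Visible compression with shared randomness}\label{sec:sr}

To apply Proposition~\ref{prop:affine} to a code of small fidelity, we must control the expectation of $h^{(n)}$. An exponential tilt does this, and by Lemma~\ref{lem:filter} it costs little entropy. Below, sequences may be indexed by any infinite set of block lengths.

\begin{lemma}\label{lem:tilt}
Let $h$ be Hermitian with $\Tr\rho h=0$. Let $\xi_n$ be states on $A^nR^n$ with $F(\rho^{\ox n},\xi_n)\ge2^{-o(n)}$, each with a given decomposition. Then there are members $\chi_n$ of these decompositions and operators $Y_n$ on $A^nR^n$ such that $\varphi_n=Y_n\chi_n/\norm{Y_n\chi_n}$ satisfies
\[
\bra{\varphi_n}h^{(n)}\ket{\varphi_n}\le o(n),\qquad\log\frac{\pi(Y_n)}{\norm{Y_n\chi_n}}\le o(n).
\]
\end{lemma}

\begin{proof}
Since $\Tr\rho h=0$, there is $c\ge0$ with $\Tr\rho\,2^{2\lambda h}\le2^{2c\lambda^2}$ for $0\le\lambda\le1$. Choose positive numbers $\lambda=\lambda_n\to0$ with $F(\rho^{\ox n},\xi_n)\ge2^{-n\lambda^2}$. Let $Y_n=2^{-\lambda h^{(n)}}=(2^{-\lambda h})^{\ox n}$. Submultiplicativity gives $\pi(Y_n)\le2^{n\lambda\pi(h)}$. For large $n$, the Cauchy-Schwarz inequality gives
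\[
2^{-2n\lambda^2}\le F(\rho^{\ox n},\xi_n)^2\le(\Tr\rho^{\ox n}Y_n^{-2})(\Tr\xi_nY_n^2)\le2^{2cn\lambda^2}\Tr\xi_nY_n^2 .
\]
Hence some member $\chi_n$ has $\norm{Y_n\chi_n}\ge2^{-(1+c)n\lambda^2}$, which proves the second bound. By Jensen's inequality,
\[
2^{2\lambda\bra{\varphi_n}h^{(n)}\ket{\varphi_n}}\le\bra{\varphi_n}Y_n^{-2}\ket{\varphi_n}=\norm{Y_n\chi_n}^{-2}.
\]
So $\bra{\varphi_n}h^{(n)}\ket{\varphi_n}\le(1+c)\lambda n$.
\end{proof}

For ensembles, the optimal rate in the next theorem was determined in \cite{Polloreno}, and our achievability proof is a standard covering argument. The new assertion is the decay of the fidelity.

\begin{theorem}\label{thm:sr}
For every source $\rho^{AR}$, the optimal rate of visible compression with shared randomness is $E_R(\rho)$. For every $Q<E_R(\rho)$ there is $c>0$ such that, for all sufficiently large $n$, every visible code of rate at most $Q$, with any amount of shared randomness, satisfies
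\[
\Fb\le2^{-cn}.
\]
\end{theorem}

\begin{proof}
\emph{Converse.} If no such $c$ exists, there is a sequence of codes of rate at most $Q$ with $\Fb\ge2^{-o(n)}$. Fix $\eta>0$, and take $h$ from Proposition~\ref{prop:affine} with $T=R$. Apply Lemma~\ref{lem:tilt} to the decomposition of the output according to the seed. By Eq.~\eqref{eq:code}, the selected vector $\chi_n$ has Schmidt rank at most $2^{nQ}$ and marginal $(\rho^R)^{\ox n}$. For each fixed $\alpha>1$, Lemma~\ref{lem:filter} gives
\[
S(A^nA')_{\varphi_n}\le nQ+o(n),\qquad S(R^n)_{\varphi_n}\ge nS_\alpha(R)_\rho-o(n).
\]
Proposition~\ref{prop:affine} then implies $Q-S_\alpha(R)_\rho\ge E_R(\rho)-S(R)_\rho-\eta$. Letting $\alpha\to1$ and $\eta\to0$ gives $Q\ge E_R(\rho)$, a contradiction.

\emph{Achievability.} By coding over blocks, it suffices to achieve $I(W:R)+S(AA'|W)$ for a decomposition $\{p_w,\varphi_w\}$ of $\rho$. Fix $\delta>0$. Let the seed consist of $L=\lceil2^{n(I(W:R)+\delta)}\rceil$ independent words $w^n(1),\dots,w^n(L)$ with distribution $p^{\ox n}$. Define
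\[
\Phi=\frac1{\sqrt L}\sum_{l=1}^L\varphi_{w^n(l)}\ox\ket l\ket l,
\]
where one copy of $l$ is added to $A'$ and the other to $R'$. The average of $\Phi^{A^nR^n}$ over the seed is $\rho^{\ox n}$. The quantum covering lemma \cite{AW} says that, for this $L$, the expectation of $\norm{\frac1L\sum_l\varphi_{w^n(l)}^{R^n}-(\rho^R)^{\ox n}}_1$ tends to zero. By Uhlmann's theorem, the encoder can therefore prepare $\Phi$ from $\psi^{\ox n}$ with vanishing average error, by an isometry on $A^nC^n$.

Let $\Pi_{w^n}$ be the spectral projector of $\bigotimes_i\varphi_{w_i}^{AA'}$ for the eigenvalues that are at least $2^{-n(S(AA'|W)+\delta)}$. The projector $\sum_l\Pi_{w^n(l)}\ox\proj l$ has rank at most $L\,2^{n(S(AA'|W)+\delta)}$. By the law of large numbers, its average weight in $\Phi$ tends to $1$. The encoder compresses $A^nA'$ to its range and sends it, and the decoder discards $A'$. The rate tends to at most $I(W:R)+S(AA'|W)+2\delta$, and the error vanishes.
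\end{proof}

\begin{remark}
For extendible sources $E_R(\rho)=S(A)_\rho$, so their exponential strong converse survives shared randomness. Indeed, every vector in a decomposition of $\rho^{\ox n}$ is fixed by the operator $U^{\ox n}$ of Section~\ref{sec:ext}. Weak monotonicity then gives $S(A^nA'|W)\ge S(\tilde A^n|W)$, while $I(W:R^n)\ge I(W:\tilde A^n)$. The two right sides add up to $nS(A)_\rho$.
\end{remark}

\section{Unassisted visible compression}\label{sec:un}

Without shared randomness, the output has a single splitting of small Schmidt rank. This lets us control the entropies of all four systems $A^n$, $R^n$, $A'$ and $R'$.

\begin{lemma}\label{lem:trim}
Let $Q\ge0$. Suppose that there are unit vectors $\chi_n$ of Schmidt rank at most $2^{nQ}$ with $F(\rho^{\ox n},\chi_n^{A^nR^n})\ge2^{-o(n)}$. Then there are unit vectors with the same two properties whose min-entropies satisfy
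\[
S_\infty(A^n)\ge nS(A)_\rho-o(n),\quad S_\infty(R^n)\ge nS(R)_\rho-o(n),\quad S_\infty(A')+S_\infty(R')\ge nS(AR)_\rho-o(n).
\]
\end{lemma}

\begin{proof}
We drop the index $n$. By Uhlmann's theorem there is a splitting $\Psi$ of $\rho^{\ox n}$ with $|\langle\Psi|\chi\rangle|\ge2^{-o(n)}$. For $X\in\{A^n,R^n,A',R'\}$, the marginal $\chi^X$ has rank at most $2^{nQ}d^n$. Let $P^X_a$ be its spectral projector for the interval $(2^{-a-1},2^{-a}]$, where $a=0,\dots,\lceil n(Q+\log d+1)\rceil$. Then $\rank P_a^X\le2^{a+1}$, and the omitted eigenvalues sum to at most $2^{-n}$.

Up to a vector of norm at most $4\cdot2^{-n/2}$, the vector $\chi$ is therefore the sum of $O(n^4)$ pieces
\[
\tilde\chi=\big(P_a^{A^n}\ox P_b^{R^n}\ox P_{a'}^{A'}\ox P_{b'}^{R'}\big)\chi .
\]
One of them has $|\langle\Psi|\tilde\chi\rangle|\ge2^{-o(n)}$. For this piece, each of the projectors $P_a^{A^n}$, $P_b^{R^n}$ and $P_{a'}^{A'}\ox P_{b'}^{R'}$ has weight at least $2^{-o(n)}$ in $\Psi$. The marginal $\Psi^{A'R'}$ has the same nonzero spectrum as $\rho^{\ox n}$. Applying Eq.~\eqref{eq:holder} for every fixed $\alpha>1$ shows that
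\[
a\ge nS(A)_\rho-o(n),\qquad b\ge nS(R)_\rho-o(n),\qquad a'+b'\ge nS(AR)_\rho-o(n).
\]
We have $\tilde\chi^{A^n}\le P_a^{A^n}\chi^{A^n}P_a^{A^n}\le2^{-a}\1$, and similarly for the other three systems. Moreover $1\ge\norm{\tilde\chi}\ge2^{-o(n)}$, and local projectors do not increase the Schmidt rank. So $\tilde\chi/\norm{\tilde\chi}$ has all the stated properties.
\end{proof}

\begin{theorem}\label{thm:un}
Let $\rho^{AR}$ be any source. Put $\kappa=\frac12$ if $\rho$ is an ensemble and $\kappa=\frac14$ otherwise, and let
\[
Q_*(\rho)=\max\Big\{E_A(\rho),\ E_R(\rho),\ \tfrac12E_p^\infty(\rho)+\kappa\,I(A:R)_\rho\Big\}.
\]
For every $Q<Q_*(\rho)$ there is $c>0$ such that, for all sufficiently large $n$, every unassisted visible code of rate at most $Q$ satisfies $\Fb\le2^{-cn}$. Moreover,
\[
Q_*(\rho)\le\lim_{\alpha\to1^+}E_{\alpha,p}^\infty(\rho)\le E_p^\infty(\rho).
\]
\end{theorem}

\begin{proof}
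Let $0\le Q<Q_*(\rho)$. We show that there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:rank}
F(\rho^{\ox n},\chi^{A^nR^n})\le2^{-cn}\quad\text{for every unit vector $\chi$ of Schmidt rank at most $2^{nQ}$.}
\end{equation}
By Eq.~\eqref{eq:code}, this implies the statement about codes.

Suppose that Eq.~\eqref{eq:rank} fails for every $c>0$. Then the hypothesis of Lemma~\ref{lem:trim} holds along a sequence of block lengths. Fix $T$ and $\eta>0$, and take $h$ from Proposition~\ref{prop:affine}. Apply Lemma~\ref{lem:tilt} to the vectors produced by Lemma~\ref{lem:trim}, each regarded as a decomposition with one element. By Lemma~\ref{lem:filter} with $s=1$, the resulting vectors $\varphi$ satisfy, up to terms $o(n)$,
\begin{equation}\label{eq:five}
\begin{gathered}
\bra\varphi h^{(n)}\ket\varphi\le0,\qquad S(A^nA')_\varphi\le nQ,\\
S(A^n)_\varphi\ge nS(A)_\rho,\qquad S(R^n)_\varphi\ge nS(R)_\rho,\qquad S(A')_\varphi+S(R')_\varphi\ge nS(AR)_\rho .
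\end{gathered}
\end{equation}
Proposition~\ref{prop:affine} then gives
\begin{equation}\label{eq:master}
nQ-S(T^n)_\varphi\ge n\big(E_T(\rho)-S(T)_\rho-\eta\big)-o(n).
\end{equation}
For $T=A$ and $T=R$ this implies $Q\ge E_T(\rho)-\eta$.

Now take $T=AR$. Since $\varphi$ is pure, strong subadditivity gives
\begin{align*}
S(A^nR^n)_\varphi+S(A^nA')_\varphi&\ge S(A^n)_\varphi+S(R')_\varphi,\\
S(A^nR^n)_\varphi+S(A^nA')_\varphi&\ge S(R^n)_\varphi+S(A')_\varphi .
\end{align*}
Averaging these inequalities and using Eq.~\eqref{eq:five}, we get
\[
S(A^nR^n)_\varphi\ge n\big(S(AR)_\rho+\tfrac12I(A:R)_\rho-Q\big)-o(n).
\]
With Eqs.~\eqref{eq:master} and \eqref{eq:CW} this yields $2Q\ge E_p^\infty(\rho)+\frac12I(A:R)_\rho-\eta$.

For an ensemble we modify the case $T=AR$. Let $h'$ be $h$ dephased in the classical basis of $R$. Then $\Tr\rho h'=0$, and we use $h'$ in Lemma~\ref{lem:tilt}. Afterwards we copy the basis of $R^n$ coherently into a new part of $R'$, and call the resulting vector $\varphi$. The expectation of $h^{(n)}$ after copying equals that of $h'^{(n)}$ before. Copying leaves the marginal on $A^nA'$ unchanged and does not decrease $S(R^n)$. So the first four bounds in Eq.~\eqref{eq:five} hold, and so does Eq.~\eqref{eq:master}. As $R^n$ is now classical,
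\[
I(A^n:R^n)_\varphi\le I(A^nA':R^n)_\varphi\le S(A^nA')_\varphi .
\]
Hence $S(A^nR^n)_\varphi\ge n(S(AR)_\rho+I(A:R)_\rho-Q)-o(n)$, which yields $2Q\ge E_p^\infty(\rho)+I(A:R)_\rho-\eta$.

Letting $\eta\to0$ in all cases gives $Q\ge Q_*(\rho)$. This contradiction proves Eq.~\eqref{eq:rank}.

It remains to bound the R\'enyi quantity. Let $\omega$ be the $A^nA'$ marginal of any splitting of $\rho^{\ox n}$. At most $2^{nQ}$ eigenvalues of $\omega$ exceed $2^{-nQ}$. If there are any, their sum is the squared overlap of the splitting with its normalized truncation to these eigenvalues. By Eq.~\eqref{eq:rank} this sum is at most $2^{-2cn}$ for large $n$. Therefore
\[
\Tr\omega^\alpha\le2^{-2cn}+2^{-(\alpha-1)nQ}.
\]
If $\alpha>1$ and $(\alpha-1)Q\le2c$, it follows that $S_\alpha(\omega)\ge nQ-\frac1{\alpha-1}$, and so $E_{\alpha,p}^\infty(\rho)\ge Q$. This proves the lower bound on the limit. The upper bound follows from $S_\alpha\le S$.
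\end{proof}

\begin{corollary}\label{cor:full}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] Shared randomness does not lower the optimal visible rate of $\rho^{AR}$.
\item[(ii)] No entanglement can be distilled from $\psi^{AC}$ at a positive rate by local operations and classical communication from $C$ to $A$.
\end{enumerate}
Then unassisted visible compression satisfies the exponential strong converse at $E_p^\infty(\rho)$, and $\lim_{\alpha\to1^+}E_{\alpha,p}^\infty(\rho)=E_p^\infty(\rho)$. In case (ii), $E_p^\infty(\rho)=S(A)_\rho$.
\end{corollary}

\begin{proof}
In case (i), Theorem~\ref{thm:sr} gives $E_R=E_p^\infty$. In case (ii), note that every decomposition of $\rho^{\ox n}$ is produced by an instrument on $C^n$. If $G_A(\rho^{\ox n})$ were negative, some outcome of positive probability would have $S(A^n)-S(A^nA')>0$. The hashing inequality \cite{DW} states that this coherent information is an achievable one-way distillation rate, which contradicts the assumption. Hence $S(A)_\rho\le E_A\le E_p^\infty\le S(A)_\rho$. In both cases $Q_*=E_p^\infty$, and Theorem~\ref{thm:un} applies.
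\end{proof}

\section{Discussion}\label{sec:disc}

For partially-exchangeable states, and for all extendible sources, the optimal visible rate is a sharp threshold. The correction to $nS(A)$ in Theorem~\ref{thm:ext} has the same order $\sqrt n$ as in \cite{ZBK}, but it holds for all errors below $1$. With shared randomness the optimal rate is a sharp threshold for every finite-dimensional source. The exponents in Theorems~\ref{thm:sr} and \ref{thm:un} are not explicit, because they depend on the separating hyperplane in Proposition~\ref{prop:affine}.

For unassisted codes and arbitrary sources, Theorem~\ref{thm:un} shows that tolerating a subexponentially small fidelity saves at most half of the optimal rate, whatever the dimensions. We have not shown that it saves nothing. The loss occurs in a single step, the lower bound on $S(A^nR^n)_\varphi$. If this entropy could be shown to be at least $nS(AR)_\rho-o(n)$, Eq.~\eqref{eq:master} would give the strong converse at $E_p^\infty$. The truncation in Lemma~\ref{lem:trim} does not achieve this, since a spectral projector on $A^nR^n$ acts across the Schmidt cut and can increase the Schmidt rank. Simultaneous control of overlapping marginals is known to fail in a related setting \cite{Collins}, so closing the gap may require a different idea.

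\appendix
\section*{Appendix: Auxiliary lemmas}

The first lemma is a Lipschitz bound for the conditional entropy. Its proof uses a dimension bound on the variance of the conditional log-likelihood, of the kind given in \cite{DF}.

\begin{lemma}\label{lem:lip}
For states $\sigma,\sigma'$ on $XY$,
\[
|S(X|Y)_\sigma-S(X|Y)_{\sigma'}|\le2(\log|X|+4)\,B(\sigma,\sigma').
\]
\end{lemma}

\begin{proof}
Choose purifications with $\norm{\varphi-\varphi'}=B=B(\sigma,\sigma')$, and write $F=F(\sigma,\sigma')$. Put $\tau=\frac12(\sigma+\sigma')$ and $L=\log\tau-\1\ox\log\tau^Y$, with logarithms taken on the supports. Then
\[
S(X|Y)_\sigma=-\Tr\sigma L-\Delta,\qquad\Delta=D(\sigma\|\tau)-D(\sigma^Y\|\tau^Y)\ge0,
\]
and the same holds for $\sigma'$ with a number $\Delta'\ge0$. Data processing from the purifications, and the bound $h_2(x)\le2\sqrt{x(1-x)}$ on the binary entropy, give
\[
\Delta+\Delta'\le D(\sigma\|\tau)+D(\sigma'\|\tau)\le2h_2\big(\tfrac{1-F}2\big)\le2\sqrt{1-F^2}\le2B.
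\]
By the Cauchy-Schwarz inequality,
\[
|\Tr(\sigma-\sigma')L|=|\operatorname{Re}\bra{\varphi-\varphi'}L\ket{\varphi+\varphi'}|\le2B\sqrt{\Tr\tau L^2}.
\]

It remains to bound $\Tr\tau L^2$. Diagonalize $\tau=\sum_ip_i\proj{e_i}$ and $\1\ox\tau^Y=\sum_jq_j\proj{f_j}$. Let the random variable $\Theta$ equal $\log(p_i/q_j)$ with probability $p_i|\langle e_i|f_j\rangle|^2$. Then $\Tr\tau L^2=\mathbb E\,\Theta^2$ and $\mathbb E\,2^{-\Theta}\le|X|$. Since $\tau\le|X|\,\1\ox\tau^Y$, we also have $\mathbb E\,2^\Theta=\Tr\tau^2(\1\ox\tau^Y)^{-1}\le|X|$. Markov's inequality gives $\Pr(|\Theta|>\log|X|+x)\le2\cdot2^{-x}$. Hence
\[
\sqrt{\mathbb E\,\Theta^2}\le\log|X|+\Big(\int_0^\infty4x\,2^{-x}\,dx\Big)^{1/2}=\log|X|+\frac2{\ln2}\le\log|X|+3.
\]
Adding the two contributions proves the lemma.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $\chi$ be a unit vector on $A^nA'R^nR'$, and let $Y$ be an operator on $A^nR^n$ with $Y\chi\ne0$. Put $\varphi=Y\chi/\norm{Y\chi}$ and $r=\log(\pi(Y)/\norm{Y\chi})$. For every union $X$ of some of the four systems and every $0<s\le1$,
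\[
S_{1/(1-s)}(X)_\chi-\frac{2r}s\ \le\ S(X)_\varphi\ \le\ S_{1/(1+s)}(X)_\chi+\frac{2r}s,
\]
where $1/(1-s)=\infty$ for $s=1$.
\end{lemma}

\begin{proof}
Regard a vector as a matrix between $X$ and its complement, and let $\norm\cdot_{X,p}$ be the Schatten $p$-norm of this matrix. An operator $a^{A^n}\ox b^{R^n}$ acts by left and right multiplications. The triangle inequality therefore gives
\[
\norm\varphi_{X,p}\le2^r\norm\chi_{X,p}\qquad(1\le p\le\infty).
\]
Put $\alpha=1/(1-s)$ and $\beta=1/(1+s)$, so that $2\beta\ge1$. For any unit vector, $\log\norm\cdot_{X,2\alpha}=-\frac s2S_\alpha(X)$ and $\log\norm\cdot_{X,2\beta}=\frac s2S_\beta(X)$. The claim follows from $S_\alpha\le S\le S_\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Schumacher} B. Schumacher, ``Quantum coding,'' Phys. Rev. A \textbf{51}, 2738 (1995).

\bibitem{KI} M. Koashi and N. Imoto, ``Compressibility of quantum mixed-state signals,'' Phys. Rev. Lett. \textbf{87}, 017902 (2001).

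\bibitem{KW} Z. Baghali Khanian and A. Winter, ``General mixed-state quantum data compression with and without entanglement assistance,'' IEEE Trans. Inf. Theory \textbf{68}, 3130 (2022).

\bibitem{Horodecki} M. Horodecki, ``Optimal compression for mixed signal states,'' Phys. Rev. A \textbf{61}, 052309 (2000).

\bibitem{THLD} B. M. Terhal, M. Horodecki, D. W. Leung, and D. P. DiVincenzo, ``The entanglement of purification,'' J. Math. Phys. \textbf{43}, 4286 (2002).

\bibitem{Hayashi} M. Hayashi, ``Optimal visible compression rate for mixed states is determined by entanglement of purification,'' Phys. Rev. A \textbf{73}, 060301 (2006).

\bibitem{QRST} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, ``The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels,'' IEEE Trans. Inf. Theory \textbf{60}, 2926 (2014).

\bibitem{KG} A. Krohn-Grimberghe, ``The entanglement of purification is not additive,'' arXiv:2609.29539 (2026).

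\bibitem{KN} Z. Baghali Khanian and A.-R. Negari, ``Entanglement of purification for Werner states: canonical purification and nonadditivity,'' arXiv:2610.03630 (2026).

\bibitem{DVC} W. D\"ur, G. Vidal, and J. I. Cirac, ``Visible compression of commuting mixed states,'' Phys. Rev. A \textbf{64}, 022308 (2001).

\bibitem{Winter02} A. Winter, ``Compression of sources of probability distributions and density operators,'' arXiv:quant-ph/0208131 (2002).

\bibitem{Polloreno} A. M. Polloreno, ``A Koashi--Imoto criterion for Holevo-rate visible compression,'' arXiv:2611.33129 (2026).

\bibitem{ZBK} Z. Baghali Khanian, ``Strong converse bounds for compression of mixed states,'' arXiv:2206.09415v2.

\bibitem{Kuroiwa1} K. Kuroiwa, ``Exponential strong converse for blind quantum data compression,'' arXiv:2609.38328 (2026).

\bibitem{Kuroiwa2} K. Kuroiwa, ``Strong converse for visible ensemble-source quantum state redistribution,'' arXiv:2612.07895 (2026).

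\bibitem{CT} H.-C. Cheng and M. Tomamichel, ``No information transmission through quantum channels above capacity,'' arXiv:2609.08998 (2026).

\bibitem{BT} S. Beigi and M. Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771 (2026).

\bibitem{LS} D. Leung and G. Smith, ``Continuity of quantum channel capacities,'' Commun. Math. Phys. \textbf{292}, 201 (2009).

\bibitem{EC1} ``A marginal bound on entanglement cost and classical capacity,'' arXiv:2612.24962 (2026).

\bibitem{EC2} ``Correlations do not decrease entanglement cost,'' arXiv:2612.27106 (2026).

\bibitem{EC3} ``All about entanglement cost,'' arXiv:2612.27193 (2026).

\bibitem{CW} J. Chen and A. Winter, ``Non-additivity of the entanglement of purification (beyond reasonable doubt),'' arXiv:1206.1307 (2012).

\bibitem{AW} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' IEEE Trans. Inf. Theory \textbf{48}, 569 (2002).

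\bibitem{DW} I. Devetak and A. Winter, ``Distillation of secret key and entanglement from quantum states,'' Proc. R. Soc. A \textbf{461}, 207 (2005).

\bibitem{Collins} B. Collins, ``The failure of simultaneous quantum typicality,'' arXiv:2609.25726 (2026).

\bibitem{DF} F. Dupuis and O. Fawzi, ``Entropy accumulation with improved second-order term,'' IEEE Trans. Inf. Theory \textbf{65}, 7596 (2019).

\end{thebibliography}

\end{document}
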